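# First-best Prediction-sharing as the Unique Equilibrium of a Mediated Contract

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms compete in a prediction task. Each holds a training signal and an inference-time prediction, both with finitely many values. A mediator observes these signals and sends private messages, but cannot move money or enforce actions. We ask what a contract can promise the firms in *every* equilibrium.

Our main result concerns significant-action utilities, which model lending. It holds for any number of firms and any correlation between them, under a mild non-degeneracy condition. We construct a contract with a unique equilibrium, even among correlated equilibria. This equilibrium is exactly first-best. At every profile of signals, it gives each firm at least what it earns in a potential-maximizing equilibrium without sharing. Uniqueness survives small, commonly known differences between the firms' priors.

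We also characterize the outcomes that a contract can make the unique equilibrium. We extend both results to matching recommendations when the pooled signals determine the label, the first result requiring a unique potential maximizer. The proofs rest on an implementation theorem for potential games that needs no strategic complementarity. We show that iterated dominance cannot yield our main result.

## 1 Introduction

Banks that screen the same applicants could avoid bad loans, and find overlooked good ones, by combining their predictions. However, a bank that shares a good predictor may lose the customers it used to serve alone.

Gafni, Gradwohl and Tennenholtz [6], henceforth GGT, model this tension with two sources of information: what a firm learns in training, and what it predicts at inference time. They compare four contracts, under which two firms share neither source, one of them, or both. Each contract is the best individually rational option for some parameters, so the firms may well agree to leave information unused.

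Is this loss caused by competition, or by the short menu of contracts? A natural remedy is a mediator who sees all signals and privately tells each firm what to do. But it is not enough for compliance to be *an* equilibrium. Firms that are told to stay out may find entry profitable once others enter too, since they then split the losses. A firm that is asked to hand over its predictions would like a guarantee that does not depend on how its rivals coordinate.

We show that such a guarantee can be given in GGT's lending market at no cost in efficiency. Our contract starts from a particular no-sharing equilibrium and corrects its mistakes. It then attaches a noisy numerical score to each recommendation. The scores leave the recommended actions unchanged, and they eliminate every other equilibrium.

### 1.1 Our Contribution

We call a contract *decisive* if the game it induces has a unique correlated equilibrium. Throughout, signals take finitely many values and the mediator observes them.

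- **First-best sharing in every equilibrium.** Consider significant-action utilities, and exclude types that are indifferent whatever they are told. There is always a decisive contract that is first-best and individually rational at every signal profile (Theorem 3). The comparison is with a potential-maximizing no-sharing equilibrium, and it cannot be made with an arbitrary one (Proposition 1). The same conclusion holds for matching recommendations if the pooled signals determine the label and the maximizer is unique (Theorem 4).

- **A characterization.** In the lending market, and in the matching market with determined labels, an outcome arises from a decisive contract if and only if every joint deviation from it strictly lowers the expected potential (Theorem 2). This condition is sufficient in any finite Bayesian potential game, provided each recommendation is sometimes made where it is strictly dominant (Theorem 1).

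- **Different beliefs.** GGT ask what happens when the firms disagree about the prior. Our contracts remain decisive under all sufficiently small, commonly known disagreements (Theorem 5).

- **Iterated dominance is not enough.** In an instance with three firms and binary predictions, no individually rational contract is solvable by interim iterated dominance (Theorem 6).

### 1.2 Related Work

The closest work on mediated sharing is by Gradwohl and Tennenholtz [7]. They design optimal and approximately optimal mediators for two firms with matching recommendations. They require that compliance be an equilibrium and that participation be beneficial ex ante. The idea of intervening only when all firms would be wrong comes from their opening example. Recent work studies strategyproofness [3] and core stability [18] when competitors exchange datasets. Our concern is equilibrium multiplicity in the market that follows the exchange.

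Our mediator is an information designer [1] facing adversarial equilibrium selection [10]. Morris, Oyama and Takahashi [12] solve this problem for binary-action *supermodular* games; see [4] for a recent continuation. Our team obedience condition is the analogue of their coalitional obedience. The lending market is not supermodular: a rival's entry discourages entry on good applicants and encourages it on bad ones.

Spreading an action from a few types for whom it is dominant goes back to [17, 2, 9]. Scores of the form "common draw plus private noise" come from global games. Shifted strategies and potentials are used there under complementarities [5], also for implementation [13]. Our contribution to this method is Lemma 3, which handles arbitrary non-monotone strategies and gives exact uniqueness with finitely many messages. Summing deviation gains to constrain correlated equilibria is standard duality [8].

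Potential maximization is a standard selection criterion [11]. Ui [19] shows that a unique maximizer is robust to canonical perturbations of information, although it need not be robust to all perturbations [21]. We use this only as motivation.

## 2 Model

**Informational environment.** There are $n\ge2$ firms. As in GGT, Nature draws a world, and firm $i$ receives a training signal $w_i$. An example with label $t\in\{0,1\}$ then arrives, and the firm receives a prediction $x_i$. We call $s_i=(w_i,x_i)$ its *type*.

We assume only that there are finitely many types. This covers finitely many worlds with infinite data, as well as any prior over worlds with finite training samples. Let $\mu$ be the distribution of $s=(s_1,\dots,s_n)$. Unless stated otherwise, we consider only types and profiles of positive probability.

**Utility model.** Each firm takes an action $a_i\in\{0,1\}$, and firms that take the same action split its reward or cost equally. Write $u_i(a,s)$ for expected utility given $s$. Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. We study both of GGT's utility models.

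- *Significant-action utilities.* Action 1 ("lend") yields $R_1\ge0$ if $t=1$ and $C_1\le0$ if $t=0$. Action 0 ("abstain") yields 0. Let
$$v(s)=R_1\Pr[t=1\mid s]+C_1\Pr[t=0\mid s].$$
If $k$ firms lend, each of them gets $v(s)/k$. Put $\phi(a,s)=v(s)H_k$.

- *Matching recommendations.* The firms with $a_i=t$ split a reward of 1. We say that *labels are determined* if $t$ is a function $t(s)$ of the pooled signals. This holds in GGT's two hypotheses model with infinite data. In this case put $\phi(a,s)=H_k$, where $k$ firms are correct.

In both cases $\phi$ is Rosenthal's potential [16]: the difference $u_i(a,s)-\phi(a,s)$ does not depend on $a_i$. A *finite Bayesian potential game* is any game with finitely many types and actions (at least two actions per player) that has such a function.

**Contracts and strategies.** A *contract* assigns to each $s$ a distribution over profiles of private messages from finite sets. It is *public* if all firms always get the same message, as in GGT's four contracts. A pure strategy maps each pair of type and message that has positive probability to an action.

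A change of strategy by one firm changes its expected utility and the expected potential by the same amount. Hence, under any contract, a pure profile that maximizes the expected potential is an equilibrium.

**Equilibrium, individual rationality, and efficiency.** A *correlated equilibrium* is a distribution over pure strategy profiles from which no firm gains by applying a fixed map to its own strategy. Every pure or mixed Bayesian Nash equilibrium is one. A contract is *decisive* if it has exactly one correlated equilibrium, which is then a pure Nash equilibrium.

An *outcome* is a distribution $\nu$ over pairs $(s,a)$ with marginal $\mu$. It is *first-best* if it maximizes $\sum_i u_i(a,s)$ at every $s$.

For a pure no-sharing profile $\sigma$, write $\Phi(\sigma)=E[\phi(\sigma(s),s)]$. The *benchmark* is a maximizer $\sigma$ of $\Phi$. Under significant-action utilities, we take a maximizer with the largest number of lending types. An outcome is *individually rational* (IR) if
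$$E_\nu[u_i(a,s)\mid s]\ \ge\ u_i(\sigma(s),s)\qquad\text{for all } i \text{ and } s .$$

GGT instead compare one equilibrium of the contract with all no-sharing equilibria, conditional on training signals. If no-sharing has a unique equilibrium, that equilibrium is the benchmark and our notion implies theirs. With several no-sharing equilibria it need not.

## 3 Contracts with a Unique Equilibrium

### 3.1 Warm-Up: One Informed Lender

Let $R_1=1$ and $C_1=-1$. Firm 3 predicts the label perfectly, and Firms 1 and 2 know nothing. The prior odds of $t=1$ are $\lambda$, and we measure utility in units of $\Pr[t=0]$.

It is dominant for Firm 3 to follow its prediction. An uninformed firm earns $\lambda/2-1$ by entering alone, and $\lambda/3-1/2$ by entering together with the other. So for $3/2<\lambda<2$ there are two strict equilibria: a *monopoly*, in which Firm 3 earns $\lambda$, and joint entry. With zero, one and two entrants, the potential is
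$$\lambda,\qquad \tfrac32\lambda-1,\qquad \tfrac{11}{6}\lambda-\tfrac32 .$$
Thus the monopoly is the benchmark exactly when $\lambda<9/5$.

**Proposition 1.**

1. *If $3/2<\lambda<9/5$, every public contract has an equilibrium in which Firm 3 earns less than $\lambda$.*
2. *If $9/5<\lambda<2$, every contract has such an equilibrium.*

*Proof.* (1) Let $g_z$ and $b_z$ be the masses of good and bad applicants who generate the public message $z$. Since $\lambda/3>1/2$, some $z$ has $g_z/3>b_z/2$. Joint entry is an equilibrium after this message. Combine it with any equilibria after the other messages.

(2) The firms can ignore their messages. So a potential-maximizing equilibrium has potential at least $\frac{11}{6}\lambda-\frac32>\lambda$. If Firm 3 earned $\lambda$, it would be the only lender to good applicants, and the potential would be at most $\lambda$. ∎

A guarantee for every equilibrium therefore requires private messages, and it cannot be given relative to every no-sharing equilibrium.

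### 3.2 Arbitrary Information Structures

Fix a finite Bayesian potential game and an outcome $\nu$, whose actions we read as recommendations. An *instruction* of firm $i$ is a pair $(s_i,a_i)$ of positive probability under $\nu$. A *plan* $d_i$ maps instructions to actions, and the obedient plan is $o_i(s_i,a_i)=a_i$. For a profile $d$ of plans, write $d(s,a)=(d_i(s_i,a_i))_i$ and
$$D(d)=E_\nu\big[\phi(a,s)-\phi(d(s,a),s)\big].$$

We say that $\nu$ is *team obedient* if $D(d)>0$ for all $d\ne o$. We say that it is *anchored* if each instruction $(s_i,a_i)$ is part of some $(s,a)$ in the support of $\nu$ such that $a_i$ is strictly dominant for $i$ in the game $u(\cdot,s)$.

We start with two simple lemmas.

**Lemma 1.** *If a contract has exactly one pure equilibrium, then its outcome is team obedient.*

*Proof.* Every maximizer of the expected potential is an equilibrium, so the equilibrium $f$ is the unique maximizer. Given $d\neq o$, let each firm apply $d_i$ to its type and the action that $f_i$ prescribes. The resulting profile differs from $f$, and its potential is lower by $D(d)$. Hence $D(d)>0$. ∎

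**Lemma 2.** *Under significant-action utilities, and under matching recommendations with determined labels, every team obedient outcome is anchored.*

*Proof.* Let $d$ disobey only the instruction $(s_i,a_i)$. Since $D(d)>0$, there is some $(s,a)$ in the support that contains this instruction and at which $a_i$ is strictly better than the other action. In the first model, this means that $a_i=1$ and $v(s)>0$, or that $a_i=0$ and $v(s)<0$. In the second, it means that $a_i=t(s)$. In each case $a_i$ is strictly dominant at $s$. ∎

Next we define the scores. Fix integers $2\le L\le M$. Draw $r\in\{1,\dots,M\}$ with probability proportional to $\omega_r=M+1-r$. Give firm $i$ the *score* $\tau_i=r+\xi_i$, where the $\xi_i$ are independent and uniform on $\{0,\dots,L-1\}$. A score is *low* if it is at most $L$.

For a map $f_i$ from scores to plans, define its *shift* by $(Tf_i)(\tau)=f_i(\tau-1)$, with the convention $f_i(0)=o_i$. The following lemma is the main step of the paper.

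**Lemma 3.** *Let $F$ map plan profiles to $[0,1]$, with $F(o)=0$ and $F(d)\ge c$ for $d\ne o$. Suppose that $cL^2>2n^2M$, and write $V(f)=E[F(f_1(\tau_1),\dots,f_n(\tau_n))]$. If every $f_i$ is obedient at all low scores, and some $f_i$ is disobedient at some score, then*
$$\sum_{i=1}^n\big[V(f)-V(Tf_i,f_{-i})\big]>0 .$$

*Proof.* Let $b_i(\tau)=\mathbf 1[f_i(\tau)\ne o_i]$ and $Z=\sum_{r=1}^M\omega_r$. Scores are at most $M+L-1$, so
$$B=\sum_i\sum_{\tau>L}b_i(\tau)\,(M+L-\tau)>0 .$$
For $0\le r\le M$, let $p_i^r$ be the distribution of $f_i(r+\xi_i)$. Extend $F$ multilinearly to signed measures on plans. Then $ZV(f)=\sum_{r=1}^M\omega_rF(p^r)$, and shifting $f_i$ replaces each $p_i^r$ by $p_i^{r-1}$.

*All firms shift together.* Obedience at low scores gives $F(p^0)=0$. Summation by parts yields
$$Z\big[V(f)-V(Tf)\big]=\sum_{r=1}^M\omega_r\big[F(p^r)-F(p^{r-1})\big]=\sum_{r=1}^MF(p^r).$$
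Given $r$, the probability that some firm disobeys is at least the average of the individual probabilities. Hence
$$F(p^r)\ge\frac{c}{nL}\sum_i\sum_{\tau=r}^{r+L-1}b_i(\tau).$$
A score $\tau>L$ lies in $\min\{L,M+L-\tau\}$ of these windows. This number is at least $\frac LM(M+L-\tau)$. Therefore
$$Z\big[V(f)-V(Tf)\big]\ge\frac{cB}{nM}.\tag{1}$$

*Firms shift separately.* Fix $r$, write $\delta$ for a point mass, and let
$$\Delta_i=p_i^r-p_i^{r-1}=\tfrac1L\big(\delta_{f_i(r+L-1)}-\delta_{f_i(r-1)}\big).$$
Telescoping twice gives
$$\sum_iF(\Delta_i,p^r_{-i})-\big[F(p^r)-F(p^{r-1})\big]
=\sum_{j<i}F\big(p^{r-1}_{<j},\Delta_j,p^r_{j+1},\dots,p^r_{i-1},\Delta_i,p^r_{>i}\big).$$
Each term on the right is $L^{-2}$ times an average of second differences of $F$. It is therefore at most $2/L^2$ in absolute value, and it vanishes unless both $\Delta_j$ and $\Delta_i$ are nonzero.

Suppose that $h_r$ firms have $\Delta_i\ne0$. Then the right side is at most $h_r(h_r-1)/L^2\le nh_r/L^2$ in absolute value. Moreover,
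$$h_r\le\sum_i\big[b_i(r+L-1)+b_i(r-1)\big].$$
A disobedient score $\tau$ is counted here at $r=\tau-L+1$, where $\omega_r=M+L-\tau$. It is counted at most once more, at $r=\tau+1$, where the weight is smaller. So $\sum_r\omega_rh_r\le2B$. Together with (1), this gives
$$Z\sum_i\big[V(f)-V(Tf_i,f_{-i})\big]\ \ge\ B\Big(\frac{c}{nM}-\frac{2n}{L^2}\Big)>0. \qquad ∎$$

We can now state the implementation theorem.

**Theorem 1.** *In a finite Bayesian potential game, every team obedient and anchored outcome is the equilibrium outcome of a decisive contract.*

The proof is in Appendix A, and the intuition is as follows. The mediator sends each firm a recommendation and a score. Occasionally, when a recommendation is dominant, it resets the score to a low one. This makes obedience at low scores dominant.

If all firms shift their strategies, disobedience moves to rarer scores, and so the potential rises. The private noise makes this joint gain nearly equal to the sum of the gains from shifting alone. Hence, whenever anyone disobeys, some firm has a profitable deviation.

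Theorem 1 and Lemmas 1 and 2 immediately give a characterization.

**Theorem 2.** *Assume significant-action utilities, or matching recommendations with determined labels. The following are equivalent for an outcome $\nu$:*

1. *$\nu$ is the outcome of a contract with exactly one pure equilibrium.*
2. *$\nu$ is the outcome of a decisive contract.*
3. *$\nu$ is team obedient.*

## 4 First-best Contracts

### 4.1 Significant-action Utilities

Call an instance *non-degenerate* if every type occurs in some profile with $v(s)\ne0$. A type that violates this is indifferent whatever it is told, so no contract could be decisive.

**Theorem 3.** *Every non-degenerate instance with significant-action utilities has a decisive contract whose outcome is first-best and IR relative to the benchmark.*

The contract corrects the benchmark $\sigma$ in three cases:

- If $v(s)<0$, nobody lends.
- If $v(s)>0$ and someone lends under $\sigma$, exactly the same firms lend.
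- If $v(s)>0$ and nobody lends under $\sigma$, everybody lends.

Each firm keeps its share of the profitable applicants and drops the unprofitable ones. A group of entrants now bears the losses on bad applicants without help from the incumbents. So joint entry adds no more to the potential than it would have added without sharing, where it lowered the potential. The proof is in Appendix B.

### 4.2 Matching Recommendations

**Theorem 4.** *Assume matching recommendations with determined labels, and suppose that $\Phi$ has a unique maximizer. Then there is a decisive contract whose outcome is first-best and IR relative to the benchmark.*

Here the correction is that of [7]: the label is recommended to everyone when all firms would otherwise be wrong. The proof is in Appendix B.

Some assumption on the labels is needed. Take two firms with $1/3<\Pr[t=1\mid s]<2/3$ for all $s$. Under every contract, it is an equilibrium for either firm to always play 1 while the other always plays 0.

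### 4.3 Beyond the Common Prior

Suppose that each firm has its own prior over the types and the label, and that these priors are commonly known. A firm may then consider possible a profile with $\mu(s)=0$. At such a profile, the mediator sends each firm any message that its type otherwise receives with positive probability.

**Theorem 5.** *For each contract constructed in Theorems 2–4 there is an $\varepsilon>0$ with the following property. If every firm's prior is within total variation distance $\varepsilon$ of the original prior, then obedience remains the unique correlated equilibrium.*

The contract is unchanged, so the mediator need not know the firms' priors. Viossat [20] showed that having a unique correlated equilibrium is an open property of finite games. Appendix A gives a short direct argument for our case.

## 5 The Limits of Iterated Dominance

Under complementarities, uniqueness is obtained by a chain of eliminations, in which each type complies because it knows that earlier types do [12]. Call a contract *dominance solvable* if only one profile survives the iterated removal of strictly dominated actions, carried out separately at each pair of type and message.

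**Theorem 6.** *There is a non-degenerate instance with significant-action utilities, three firms, one world and binary predictions, in which no dominance solvable contract is IR relative to the benchmark.*

Theorem 3 still applies to this instance. The reason for the gap is that iterated dominance lets different types of a firm hold incompatible conjectures about a rival. The proof, in Appendix C, builds such conjectures from a Popescu–Rohrlich box [15]. It borrows from Morris and Ui [14] the idea of maximizing the potential over belief-invariant correlations.

## 6 Discussion

In GGT's lending market, a mediator who sees both training and inference signals can remove the entire loss from competition, without money and without relying on equilibrium selection under the contract.

The restriction on utilities matters. Suppose that both actions earn $1$ when correct and $-1$ when wrong, and that labels are uniform. A perfectly informed firm facing one uninformed rival earns $3/4$ without sharing. It earns $1/2$ in the first-best outcome, where both firms are correct.

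Two questions remain open.

- Like GGT, we assume that the shared signals are the true ones. Which outcomes can be guaranteed in every equilibrium when the signals can be audited only occasionally?
- The number of scores is polynomial in $n$ and in the inverses of two margins defined in Appendix A. What is the smallest number of messages that suffices?

## A Proofs for Decisive Contracts

### Proof of Theorem 1

Rescale utilities so that $|\phi(a,s)-\phi(a',s)|\le1$ for all $a,a',s$. Let $\gamma=\min_{d\ne o}D(d)$.

For each instruction $(s_i,a_i)$, choose a pair $(s,a)$ that anchors it. Multiply $\nu(s,a)$ by the least loss that $i$ can suffer at $s$ from replacing $a_i$, over all replacements and all actions of the others. Let $\eta$ be the smallest of these products. Both $\gamma$ and $\eta$ lie in $(0,1]$. Set
$$\kappa=\frac\gamma4,\qquad K=\Big\lceil\frac{2n}{\kappa\eta}\Big\rceil,\qquad L=\Big\lfloor\frac{4n^2K}{\gamma}\Big\rfloor+1,\qquad M=KL .$$

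**The contract.** Given $s$, the mediator proceeds as follows.

1. Draw $a$ from $\nu(\cdot\mid s)$. Independently, draw *initial scores* $\tau_1,\dots,\tau_n$ as in Section 3.2.
2. With probability $\kappa$, select a firm $j$ uniformly at random. If $a_j$ is strictly dominant at $s$, reset $j$'s score to a fresh uniform draw from $\{1,\dots,L\}$.
3. Send each firm its recommended action and its final score.

There are $M+L-1=O(n^4\gamma^{-3}\eta^{-2})$ scores. Obedience produces exactly $\nu$. Every instruction occurs with every score, so a pure strategy is precisely a map $f_i$ from scores to plans.

**Step 1: Obedience at low scores is strictly dominant.** Fix an instruction of firm $i$, a low score $\tau$, and any strategies of the others. Suppose that $i$ disobeys there, and let it switch to obeying.

On the event that its score was reset, it never loses. Its ex-ante gain on this event is at least
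$$\frac\kappa n\cdot\frac\eta L\ \ge\ \frac2M .$$
Otherwise, the switch matters only when its initial score is $\tau$. This has probability at most $\max_r\Pr[r]=2/(M+1)$, and the loss is at most 1. The switch is therefore strictly profitable.

Call a strategy *grounded* if it is obedient at all low scores. We have shown that every correlated equilibrium is supported on grounded profiles.

**Step 2: The potential of a grounded profile.** Define $D_j(d)$ like $D(d)$, except that firm $j$ obeys whenever $a_j$ is strictly dominant at $s$. Then $D_j(o)=0$ and $|D_j|\le1$. Put
$$F(d)=(1-\kappa)D(d)+\frac\kappa n\sum_jD_j(d).$$
We have $F(o)=0$ and $F\le1$. For $d\ne o$,
$$F(d)\ge(1-\kappa)\gamma-\kappa\ge\gamma/2 .$$

A grounded firm obeys after a reset. The initial scores are independent of $(s,a)$ and of the selection of $j$. Hence a grounded profile $f$ has expected potential $E_\nu[\phi]-V(f)$, with $V$ as in Lemma 3.

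**Step 3: Uniqueness.** The shift of a grounded strategy is grounded. So at a grounded profile, firm $i$ gains exactly $V(f)-V(Tf_i,f_{-i})$ by shifting. Since
$$\tfrac\gamma2L^2>2n^2KL=2n^2M,$$
Lemma 3 applies with $c=\gamma/2$. The sum of these gains is thus strictly positive at every grounded profile other than the obedient one, where it is zero.

In a correlated equilibrium, each firm's expected gain from the map $T$ is at most zero. Summing over the firms shows that all the mass is on the obedient profile. Every finite game has an equilibrium, so obedience is the unique correlated equilibrium. ∎

### Proof of Theorem 5

For small $\varepsilon$, each firm has the same pure strategies as before. Its expected utility from each pure profile is continuous in its prior.

The proof of Theorem 1 derived uniqueness from two finite families of strict inequalities:

- Switching to obedience at a low score is profitable against every profile of the others.
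- At every grounded profile other than the obedient one, the gains from shifting have a positive sum.

Both families persist for small $\varepsilon$ when each firm's gain is computed with its own prior. At the obedient profile the shift changes nothing. The deductions in Steps 1 and 3 therefore apply unchanged, and they do not require the perturbed game to have a potential. ∎

## B Proofs for First-best Contracts

### Proof of Theorem 3

Let $\sigma$ be the benchmark. Write $k(s)=\sum_i\sigma_i(s_i)$ and $m(s)=\mu(s)v(s)$. At profiles with $v(s)\neq0$, use the recommendations of Section 4.1. At a profile with $v(s)=0$, recommend to each firm an action that its type is recommended at some profile with $v\ne0$. This is possible by non-degeneracy.

Profiles with $v=0$ contribute nothing to utilities or to the potential. Every instruction to lend occurs at some profile with $v>0$, and at none with $v<0$.

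**Efficiency and individual rationality.** Total utility is $\max\{v(s),0\}$ at every $s$, so the outcome is first-best. If $v(s)>0$ and $k(s)\ge1$, all utilities are as under $\sigma$. If $v(s)>0$ and $k(s)=0$, they rise from 0 to $v(s)/n$. If $v(s)\le0$, they are 0, whereas under $\sigma$ they are at most 0. So the outcome is IR.

**Team obedience.** A plan profile can disobey in three ways:

1. A type abstains when told to lend.
2. A type that lends under $\sigma$ lends when told to abstain.
3. A type that abstains under $\sigma$ lends when told to abstain.

Undoing a deviation of the first kind adds a lender only at profiles with $v\ge0$, including one with $v>0$. Undoing a deviation of the second kind removes a lender only at profiles with $v\le0$, including one with $v<0$. Both operations strictly decrease $D$. Since $D(o)=0$, it suffices to show that $D(d)>0$ when $d$ consists of deviations of the third kind by a nonempty set $E$ of types.

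Let $e(s)$ be the number of firms whose type is in $E$. Let $\sigma^E$ be the no-sharing profile obtained from $\sigma$ by making these types lend. Suppressing the argument $s$,
$$\begin{aligned}
-D(d)&=\sum_{m>0,\ k\ge1}m\,(H_{k+e}-H_k)+\sum_{m<0}m\,H_e\\
&\le\sum_s m\,(H_{k+e}-H_k)\\
&=\Phi(\sigma^E)-\Phi(\sigma).
\end{aligned}$$
The inequality holds because $H_e\ge H_{k+e}-H_k$, and because the added terms, with $m>0$ and $k=0$, are nonnegative.

The last expression is strictly negative. Indeed, $\sigma$ has the most lending types among the maximizers of $\Phi$, and $\sigma^E$ has more. The outcome is therefore team obedient, and Theorem 2 applies. ∎

### Proof of Theorem 4

Call $s$ *covered* if some firm is correct under the benchmark $\sigma$. Recommend $\sigma(s)$ at covered profiles, and recommend $t(s)$ to all firms elsewhere. Total utility is always 1, so the outcome is first-best. Utilities change only at uncovered profiles, where they rise from 0 to $1/n$. So the outcome is IR.

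Call an instruction $(s_i,a_i)$ *old* if $a_i=\sigma_i(s_i)$, and *new* otherwise. Old instructions occur only at covered profiles, and new ones only at uncovered profiles. Fix $d\ne o$.

At uncovered profiles, obedience makes all firms correct. So $d$ weakly lowers the potential there, and strictly if it disobeys a new instruction.

For covered profiles, let $\sigma'_i(s_i)=d_i(s_i,\sigma_i(s_i))$ whenever this old instruction occurs, and let $\sigma'_i(s_i)=\sigma_i(s_i)$ otherwise. At uncovered profiles, $\sigma$ has potential 0 and $\sigma'$ has potential at least 0. Hence the total change that $d$ causes at covered profiles is at most $\Phi(\sigma')-\Phi(\sigma)\le0$. Since $\sigma$ is the unique maximizer, this bound is negative if $d$ disobeys an old instruction.

Thus $D(d)>0$, and Theorem 2 applies. ∎

## C Proof of Theorem 6

Let $R_1=1$ and $C_1=-1$, and let Firm 3's prediction equal the label. The table lists the probabilities, multiplied by 122.

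| $(x_1,x_2)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $t=1$ | 66 | 0 | 0 | 12 |
| $t=0$ | 28 | 8 | 8 | 0 |

Under every contract it is strictly dominant for Firm 3 to follow its prediction, so we fix this strategy.

**The benchmark.** Let $y_x$ and $y'_x$ indicate whether Firms 1 and 2 lend on prediction $x$. For $y,y'\in\{0,1\}$,
$$H_{1+y+y'}=1+\tfrac12(y+y')-\tfrac16yy',\qquad H_{y+y'}=y+y'-\tfrac12yy'.$$
Hence $122\,\Phi=78+\Psi$, where
$$\Psi=-3(y_1+y'_1)-2(y_0+y'_0)+3y_1y'_1+4y_1y'_0+4y_0y'_1-2y_0y'_0 .$$
The next table gives $\Psi$, indexed by the sets of predictions on which the two firms lend.

| | $\emptyset$ | $\{1\}$ | $\{0\}$ | $\{0,1\}$ |
|---|---|---|---|---|
| $\emptyset$ | $0$ | $-3$ | $-2$ | $-5$ |
| $\{1\}$ | $-3$ | $-3$ | $-1$ | $-1$ |
| $\{0\}$ | $-2$ | $-1$ | $-6$ | $-5$ |
| $\{0,1\}$ | $-5$ | $-1$ | $-5$ | $-1$ |

So only Firm 3 lends in the benchmark. In an IR outcome it remains the only lender when $t=1$. The expected potential of an IR outcome is therefore at most $78/122$.

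**A correlation with higher potential.** Fix any contract, and let $h_i$ denote firm $i$'s type and message. Let $Q$ be the polytope of kernels $q(a_1,a_2\mid h_1,h_2)$ in which the marginal of each $a_i$ depends only on $h_i$.

One element of $Q$ ignores the messages and draws a uniform bit $a_1$. It sets $a_2=1-a_1$ if $x_1=x_2=0$, and $a_2=a_1$ otherwise. Its expected potential is
$$\frac{78-3-2+\frac12(3+4+4)}{122}>\frac{78}{122}.$$
Let $q$ maximize the expected potential over $Q$. Let $A_i(h_i)$ be the support of its $i$-th marginal.

**No action in these supports is eliminated.** Fix $h_1$ and $a_1\in A_1(h_1)$. Replacing $a_1$ by the other action whenever it is drawn at $h_1$ gives another kernel in $Q$. So the replacement does not raise the potential, and hence does not raise Firm 1's utility.

The probability of drawing $a_1$ depends only on $h_1$, so the draw does not change Firm 1's beliefs about the types and messages. It follows that $a_1$ is a best reply at $h_1$ to the mixed strategy $h_2\mapsto q(\cdot\mid a_1,h_1,h_2)$ of Firm 2. This strategy uses only actions in $A_2(h_2)$. The same argument applies with the two firms exchanged. By induction on the rounds of elimination, every action in every $A_i(h_i)$ survives.

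If the contract is dominance solvable, then $q$ must coincide with the unique surviving profile. That profile has expected potential greater than $78/122$, so its outcome is not IR. ∎
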